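\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}

\title{The Continuous Limit of Accelerated ADMM under\\
General Linear Constraints: An Exact Angle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fran\c ca, Robinson and Vidal derived differential equations for the alternating direction method of multipliers (ADMM) and its accelerated variant under the constraint $z=Ax$. We determine when such limits exist under the general constraint $Ax+Bz=c$, for continuously differentiable convex objectives. The answer depends only on the Friedrichs angle $\theta$ between the ranges of $A$ and $B$. ADMM always has a continuous limit, whereas accelerated ADMM has one if and only if $\tan\theta\ge2$. For locally Lipschitz gradients we find the sharp order of the error. If $\tan\theta>2$ and the damping parameter exceeds three, the limit is uniform over all time, and the algorithm inherits the convergence rate of the flow. Extrapolating less often restores these conclusions at every angle.
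\end{abstract}

\section{Introduction}

Differential equations have become a standard model for optimization algorithms. The model is usually found by supposing that the iterates lie on a smooth curve and expanding in the step size. This identifies the only candidate for a limit, but it does not show that the iterates approach it. The distinction matters for the alternating direction method of multipliers (ADMM), whose iterates also move across the constraint set, on a time scale that the expansion does not see. This paper analyzes both motions for ADMM and accelerated ADMM (A-ADMM), and obtains a necessary and sufficient condition for the continuous limit to exist.

\subsection{Related work}

Su, Boyd and Cand\`es \cite{SBC} showed that Nesterov's method converges, on bounded time intervals, to a solution of $\ddot X+\frac rt\dot X+\nabla f(X)=0$. Goldstein et al.\ \cite{Goldstein} added the same momentum to ADMM \cite{Boyd}, and proved an $O(1/k^2)$ rate for the resulting A-ADMM when both terms are strongly convex and one is quadratic. Patrinos et al.\ \cite{Patrinos} accelerated Douglas--Rachford splitting when one term is quadratic.

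Our starting point is the work of Fran\c ca, Robinson and Vidal \cite{FRV}. For the minimization of $f(x)+g(z)$ subject to $z=Ax$, they identified the limit of A-ADMM, as the penalty parameter $\rho$ grows, as
\begin{equation}\label{eq:old}
A^TA\Big(\ddot X+\frac rt\dot X\Big)+\nabla f(X)+A^T\nabla g(AX)=0,
\end{equation}
and proved that this flow has rate $O(1/t^2)$. Their derivation takes the existence of a smooth limit curve for granted. Later work covers nonsmooth terms and relaxation \cite{FRV2,Yuan}, other splitting methods \cite{FRV3}, and stochastic updates \cite{Zhou}. In all of these, one block is an explicit function of the other. The standard two-block problem is
\begin{equation}\label{eq:problem}
\min_{x,z}\ f(x)+g(z)\qquad\text{subject to}\quad Ax+Bz=c,
\end{equation}
and it is covered by \cite{FRV,FRV2} only when $B$ is invertible. Inertial primal-dual flows for \eqref{eq:problem} have been studied \cite{ACFR,Chang}, but they are designed directly and are not limits of A-ADMM.

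For two subspaces, the Douglas--Rachford iteration is a damped rotation determined by the principal angles \cite{Bauschke,Demanet}. Poon and Liang \cite{Poon} showed that ADMM spirals in this way near the solutions of polyhedral problems, and that inertia can then be harmful. The negative half of our result rests on their mechanism. Here the spiral is produced by the constraint matrices, whatever the smooth objective.

Trajectories of Nesterov's equation converge for $r>3$ \cite{ACPR} and for $r=3$ \cite{JangRyu}, and may escape to infinity for $r<3$ \cite{Morteza}. As in \cite{FRV}, we take $r\ge3$.

\subsection{Paper contributions}

Let $\theta$ be the Friedrichs angle between $\ran A$ and $\ran B$. A formal expansion of A-ADMM for \eqref{eq:problem} leads, at every angle, to the flow
\begin{equation}\label{eq:flow}
\begin{gathered}
A^TA\Big(\ddot X+\frac rt\dot X\Big)+\nabla f(X)+A^T\Lambda=0,\\
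\nabla g(Z)+B^T\Lambda=0,\qquad AX+BZ=c .
\end{gathered}
\end{equation}
Our main result is that, for each objective, A-ADMM converges to this flow from every starting point if and only if
\begin{equation}\label{eq:threshold}
\tan\theta\ge2 .
\end{equation}
Theorem~\ref{th:limit} proves sufficiency. Convergence holds along subsequences for continuously differentiable objectives, and with error of sharp order $\rho^{-1/2}$ for locally Lipschitz gradients. Theorem~\ref{th:unstable} proves necessity: if $\tan\theta<2$, the iterates leave any bounded set within $O(\log\rho)$ steps, even from a feasible start. The setting of \cite{FRV} has $\theta=\pi/2$, and there \eqref{eq:flow} reduces to \eqref{eq:old}. ADMM itself needs no angle condition (Theorem~\ref{th:admm}).

We then remove the restriction to bounded time intervals, assuming $\tan\theta>2$ and locally Lipschitz gradients. For large $\rho$, the algorithm obeys the $O(1/t^2)$ bound of the flow at every iteration (Theorem~\ref{th:rate}). The limit is uniform in time for $r>3$, and for $r=3$ under uniqueness or quadratic growth (Theorem~\ref{th:global}).

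The proofs allow the extrapolation to be made once every $N$ steps, and give the exact criterion for each $N$. It is met whenever $\cos^N\theta<1/3$. Thus every pair $A,B$ admits an accelerated scheme that follows \eqref{eq:flow} and uses only ordinary ADMM steps.

\subsection{Notation}

Norms are Euclidean, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. Put
\[
P=\ran A,\qquad Q=\ran B,\qquad S=P\cap Q,\qquad W=(P+Q)\cap S^\perp .
\]
Let $\Theta$ be the set of principal angles between $P$ and $Q$ that lie in $(0,\pi/2)$. Then $\theta=\min\Theta$, with $\theta=\pi/2$ and $\tan\theta=\infty$ if $\Theta$ is empty. Given $z$, we write $(\bar x,\bar z)$ for the feasible pair that minimizes $\|B(\bar z-z)\|$. We set $h=1/\rho\le1$. Constants $C$ may change between lines, but never depend on $\rho$ or on the iteration number. The following is in force throughout.

\begin{assumption}\label{ass}
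Both $f$ and $g$ are convex and of class $C^1$, both $A$ and $B$ have full column rank, and \eqref{eq:problem} is feasible. The algorithms start from $z_0$ and $u_0=\Lambda_0/\rho$, where $z_0$ and $\Lambda_0$ are arbitrary and independent of $\rho$.
\end{assumption}

We write $\Delta=\|B(z_0-\bar z_0)\|$, and call the start feasible if $\Delta=0$.

\section{Continuous Dynamical Systems}

This section separates an ADMM step into a slow and a fast part, and then proves the continuous limits of ADMM and A-ADMM.

\subsection{Slow and fast variables}

One ADMM step sends $(z,u)$ to
\begin{equation}\label{eq:step}
\begin{aligned}
x^+&=\argmin_{x'}\ f(x')+\tfrac\rho2\|Ax'+Bz-c+u\|^2,\\
z^+&=\argmin_{z'}\ g(z')+\tfrac\rho2\|Ax^++Bz'-c+u\|^2,\\
u^+&=u+Ax^++Bz^+-c .
\end{aligned}
\end{equation}
We use the coordinates $p=A(x-\bar x_0)\in P$, $q=-B(z-\bar z_0)\in Q$ and $y=(p,q)$, in which $Ax+Bz-c=p-q$. Write $F(p)=f(x)$, $G(q)=g(z)$ and $\Phi(y)=F(p)+G(q)$, with gradients taken in $P$ and $Q$. The feasible points are $Js=(s,s)$ for $s\in S$, and we define
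\[
V(s)=\Phi(Js),\qquad\text{so that}\quad \nabla V(s)=J^T\nabla\Phi(Js),\quad J^T(a,b)=\Pi_S(a+b).
\]
The pair $(\bar x,\bar z)$ corresponds to $J\Pi_Sq$. In particular $\Pi_Sq_0=0$ and $\|q_0\|=\Delta$. The component of $u$ orthogonal to $P+Q$ has no effect on $x$ or $z$, so we take it to be zero.

The map $\Lambda\mapsto(\Pi_P\Lambda,\Pi_Q\Lambda)$ is injective on $P+Q$. By counting dimensions, its range is $\{(a,b)\in P\times Q:\Pi_Sa=\Pi_Sb\}$. Hence there is a linear map $K:P\times Q\to P+Q$ such that
\begin{equation}\label{eq:K}
\Pi_PKw=J^Tw-a,\qquad \Pi_QKw=b\qquad\text{for } w=(a,b).
\end{equation}
With $\sigma=A(X-\bar x_0)\in S$, the flow \eqref{eq:flow} reads $\ddot\sigma+\frac rt\dot\sigma+\nabla F(\sigma)+\Pi_P\Lambda=0$ and $\nabla G(\sigma)=\Pi_Q\Lambda$. Projecting onto $S$ gives
\begin{equation}\label{eq:reduced}
\ddot\sigma+\frac rt\dot\sigma+\nabla V(\sigma)=0 .
\end{equation}
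Conversely, \eqref{eq:reduced} gives \eqref{eq:flow} with $\Lambda=K\nabla\Phi(J\sigma)$.

The fast motion is governed by the Douglas--Rachford operator
\[
D=\Pi_P\Pi_Q+\Pi_{P^\perp}\Pi_{Q^\perp}.
\]
Its structure is classical; see \cite{Bauschke,Demanet}. The space $W$ is the orthogonal sum of $P\cap Q^\perp$, of $P^\perp\cap Q$, and of planes invariant under $\Pi_P$ and $\Pi_Q$. Each plane meets $P$ and $Q$ in two lines at an angle $\phi\in\Theta$. The operator $D$ vanishes on the first two summands. On such a plane, identified with $\mathbb C$, it is multiplication by $e^{\ii\phi}\cos\phi$.

\begin{lemma}\label{lem:step}
Let the step \eqref{eq:step} send $(q,u)$ to $(p^+,q^+,u^+)$. Put $s=\Pi_Sq$, $s^+=\Pi_Sq^+$, $w^+=\nabla\Phi(y^+)$, $\tilde u=u-hKw^+$ and
\begin{equation}\label{eq:zeta}
\zeta^+=\Pi_P(q-s)+\Pi_{P^\perp}\tilde u\in W .
\end{equation}
Then
\begin{align}
s^+&=s-hJ^Tw^+, & p^+-s^+&=\Pi_P(q-s-\tilde u),\label{eq:slow1}\\
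q^+-s^+&=\Pi_Q\zeta^+, & u^+-hKw^+&=\Pi_{Q^\perp}\zeta^+ .\label{eq:form}
\end{align}
If the input also has the form $q-s=\Pi_Q\zeta$, $u-hKw=\Pi_{Q^\perp}\zeta$ for some $\zeta\in W$ and $w\in P\times Q$, then
\begin{equation}\label{eq:fast1}
\zeta^+=D\zeta-h\Pi_{P^\perp}K(w^+-w),\qquad
\|y^+-Js^+\|\le C\big(\|\zeta\|+h\|w^+-w\|\big),
\end{equation}
where $C$ depends only on $P$ and $Q$.
\end{lemma}

\begin{proof}
Write $w^+=(a,b)$. The optimality conditions are $p^++ha=\Pi_P(q-u)$ and $q^++hb=\Pi_Q(p^++u)$. Substituting $u=\tilde u+hKw^+$ and using \eqref{eq:K}, they become
\[
p^+=s'+\Pi_P(q-s-\tilde u),\qquad q^+=\Pi_Q(p^++\tilde u),
\]
where $s'=s-hJ^Tw^+$. Therefore $p^++\tilde u=s'+\zeta^+$ and $q^+=s'+\Pi_Q\zeta^+$. Both terms in \eqref{eq:zeta} lie in $P+Q$ and are orthogonal to $S$, so $\zeta^+\in W$ and $s^+=s'$. Also $u^+-hKw^+=\tilde u+p^+-q^+=\Pi_{Q^\perp}\zeta^+$. Under the last hypothesis $\tilde u=\Pi_{Q^\perp}\zeta-hK(w^+-w)$, which gives \eqref{eq:fast1}.
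\end{proof}

The next lemma, a standard use of infimal convolution, lets us work with bounded gradients.

\begin{lemma}\label{lem:local}
For each $R>0$ there is a convex $C^1$ function $\tilde F$ with bounded gradient that equals $F$ on the ball of radius $R$. If $\nabla F$ is locally Lipschitz, then $\nabla\tilde F$ is globally Lipschitz. The same holds for $G$.
\end{lemma}

\begin{proof}
Let $M$ exceed $\|\nabla F\|$ on the ball, and define
\[
F_1(p)=F(p)+(\|p\|-R)_+^2,\qquad \tilde F(p)=\min_{p'}\{F_1(p')+M\|p-p'\|\}.
\]
Then $\tilde F$ is convex, $M$-Lipschitz, and equal to $F$ on the ball. A minimizer $p'$ lies in the compact set $\{\|\nabla F_1\|\le M\}$, and
\[
\tilde F(p+a)-\tilde F(p)\le F_1(p'+a)-F_1(p')\qquad\text{for all } a\in P.
\]
So the convex function $\tilde F$ is differentiable, hence $C^1$, with $\nabla\tilde F(p)=\nabla F_1(p')$. In the locally Lipschitz case the same inequality gives $\tilde F(p+a)\le\tilde F(p)+\langle\nabla\tilde F(p),a\rangle+\frac L2\|a\|^2$ for $\|a\|\le1$, with $L$ independent of $p$. For $\|a\|\ge1$ this holds once $L\ge4M$. By \cite[Theorem~2.1.5]{Nesterov}, $\nabla\tilde F$ is $L$-Lipschitz.
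\end{proof}

To \emph{localize at radius $R$} means to replace $F,G$ by $\tilde F,\tilde G$. As long as the localized iterates satisfy $\|y\|<R$, they solve the original, strongly convex, subproblems and so are the original iterates. Likewise, localized trajectories in that ball solve the original flow. Below, $\omega$ is a modulus of continuity of $\nabla\Phi$ on a bounded set containing the points under consideration.

\subsection{ADMM}

ADMM generates $(x_k,z_k,u_k)$ by repeating \eqref{eq:step}.

\begin{theorem}\label{th:admm}
Let $(X,Z)$ be the unique solution of
\[
A^TA\dot X+\nabla f(X)+A^T\Lambda=0,\qquad \nabla g(Z)+B^T\Lambda=0,\qquad AX+BZ=c,
\]
starting at $(\bar x_0,\bar z_0)$. There is $\kappa<1$ such that, for each $T>0$, ADMM satisfies
\[
\|(x_k,z_k)-(X,Z)(k/\rho)\|\le C\Delta\kappa^k+o(1)\qquad(\rho\to\infty),
\]
uniformly for $1\le k\le\rho T$. If $\nabla f$ and $\nabla g$ are locally Lipschitz, the last term is $O(1/\rho)$.
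\end{theorem}

\begin{proof}
As for \eqref{eq:reduced}, the system is equivalent to $\dot\sigma=-\nabla V(\sigma)$, $\sigma(0)=0$. Monotonicity of $\nabla V$ gives uniqueness and $\|\sigma(t)\|\le t\|\nabla V(0)\|$, so Peano's local solution is global.

Localize at a radius $R$ and let $\kappa=\max\{\cos\theta,1/2\}$. Lemma~\ref{lem:step} gives $\|\zeta_1\|\le\Delta+Ch$ and $\|\zeta_{k+1}\|\le\kappa\|\zeta_k\|+Ch$. Hence $\|y_k-Js_k\|\le C_1\Delta\kappa^k+Ch$, with $C_1$ independent of $R$. Let $\sigma_\rho$ be the piecewise linear curve through the points $(kh,s_k)$. By \eqref{eq:slow1}, on its $k$th piece $\|\dot\sigma_\rho+\nabla V(\sigma_\rho)\|\le C\omega(C(\kappa^k+h))$. Monotonicity now yields
\[
\sup_{[0,T]}\|\sigma_\rho-\sigma\|\le Ch\sum_{k\le\rho T+1}\omega\big(C(\kappa^k+h)\big).
\]
This tends to zero, and is $O(h)$ when $\omega$ is linear. If $R>\sqrt2\,T\|\nabla V(0)\|+C_1\Delta$, the localization has no effect for large $\rho$.
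\end{proof}

\subsection{A-ADMM}

Fix $r\ge3$ and an integer $N\ge1$. For any sequence $(a_k)$ write $\hat a_0=a_0$ and
\[
\hat a_k=a_k+\gamma_k(a_k-a_{k-1}),\qquad \gamma_k=\frac{k-1}{k-1+r}\qquad(k\ge1).
\]
Cycle $k\ge1$ starts from $(z_k^0,u_k^0)=(\hat z_{k-1},\hat u_{k-1})$ and applies \eqref{eq:step} $N$ times. It produces $(x_k^i,z_k^i,u_k^i)$ for $i=1,\dots,N$, and we omit the superscript when $i=N$. For $N=1$ this is A-ADMM, with the parameters of \cite{FRV}. The time scale is
\[
t_k=k\delta,\qquad \delta=\sqrt{N/\rho}.
\]

Let $\mu_N$ be the largest modulus of a root of
\begin{equation}\label{eq:char}
\mu^2-2\lambda\mu+\lambda=0,\qquad \lambda=(e^{\ii\phi}\cos\phi)^N,\quad \phi\in\Theta,
\end{equation}
with $\mu_N=0$ if $\Theta$ is empty.

\begin{lemma}\label{lem:roots}
The following hold.
\begin{enumerate}
\item[(i)] We have $\mu_1<1$, $\mu_1=1$ or $\mu_1>1$ according as $\tan\theta>2$, $\tan\theta=2$ or $\tan\theta<2$.
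\item[(ii)] If $\cos^N\theta<1/3$, then $\mu_N<1$.
\item[(iii)] If $\mu_N\le1$, then a sequence in $W$ with $\zeta_{k+1}=D^N\hat\zeta_k$ for $k\ge j\ge1$ satisfies
\[
\|\zeta_k\|+\|\zeta_{k-1}\|\le C\pi(j,k)\big(\|\zeta_j\|+\|\zeta_{j-1}\|\big),\qquad \pi(j,k)=(j/k)^{r/2}.
\]
If $\mu_N<1$, one may take $\pi(j,k)=\kappa^{k-j}$ for some $\kappa\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Equation \eqref{eq:char} can be written as $(1-1/\mu)^2=1-1/\lambda$. For $N=1$ the right side is $\ii\tan\phi$. Thus $1/\mu=1\pm e^{\ii\pi/4}\sqrt{\tan\phi}$, and
\[
|\mu|^{-2}=1+\tan\phi\pm\sqrt{2\tan\phi}.
\]
The claim follows because $\tan\phi-\sqrt{2\tan\phi}$ has the sign of $\tan\phi-2$.

(ii) A root with $|\mu|\ge1$ forces $|\lambda|=|\mu|^2/|2\mu-1|\ge1/3$.

(iii) By the decomposition of $W$, it suffices to bound $M(\gamma_{k-1})\cdots M(\gamma_j)$, where
\[
M(\gamma)=\begin{pmatrix}(1+\gamma)\lambda&-\gamma\lambda\\1&0\end{pmatrix}
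\]
and $\lambda$ is zero or as in \eqref{eq:char}. If $M(1)$ has spectral radius below one, then in a suitable norm $\|M(\gamma_k)\|\le\kappa<1$ for large $k$. This gives the bound $C\kappa^{k-j}$. It is at most $C(j/k)^{r/2}$ because $k/j\le1+k-j$.

Suppose that the spectral radius is one. Then $\lambda\notin\{0,1\}$, so the eigenvalues $\mu(\gamma)$ are simple near $\gamma=1$. They and a matrix $E(\gamma)$ of eigenvectors depend smoothly on $\gamma$. Differentiating $\mu^2-(1+\gamma)\lambda\mu+\gamma\lambda=0$ at $\gamma=1$ gives
\[
2(\mu-\lambda)\mu'=\lambda(\mu-1)=\mu(\mu-\lambda),
\]
so $\mu'=\mu/2$. Hence both eigenvalues satisfy $|\mu(\gamma_k)|\le1-\frac r{2k}+Ck^{-2}$ for large $k$. Moreover $E(\gamma_{k+1})^{-1}E(\gamma_k)=I+O(k^{-2})$. Multiplying these bounds proves the claim.
\end{proof}

We now apply Lemma~\ref{lem:step} to a whole cycle. Let $w_k^i=\nabla\Phi(y_k^i)$ for $1\le i\le N$. Set $w_0=\nabla\Phi(0)$, $w_k^0=\hat w_{k-1}$ and $\zeta_0=0$, and define
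\[
d_k=\frac1N\sum_{i=1}^NJ^Tw_k^i,\qquad e_k^i=y_k^i-Js_k,\qquad \beta_k=\sum_{i=1}^N\|w_k^i-w_k^{i-1}\|.
\]
By \eqref{eq:slow1},
\begin{equation}\label{eq:slow}
s_k=\hat s_{k-1}-\delta^2d_k,\qquad \|s_k^i-s_k\|\le Ch(\|d_k\|+\beta_k).
\end{equation}
The relations \eqref{eq:form} are linear and $\gamma_1=0$. So for $k\ge2$ the input of cycle $k$ has the form required in \eqref{eq:fast1}, with $\zeta=\hat\zeta_{k-1}$ and $w=w_k^0$. Therefore
\begin{equation}\label{eq:fast}
\|\zeta_k-D^N\hat\zeta_{k-1}\|\le Ch\beta_k,\qquad
\|y_k^i-Js_k^i\|\le C(\|\hat\zeta_{k-1}\|+h\beta_k)\qquad(k\ge2).
\end{equation}
In the first cycle $\|y_1^i-Js_1^i\|\le C(\Delta+h+h\beta_1)$ and
\begin{equation}\label{eq:first}
\zeta_1=D^{N-1}\big[\Pi_Pq_0+h\Pi_{P^\perp}(\Lambda_0-Kw_0)\big]+O(h\beta_1).
\end{equation}
If $\mu_N\le1$, variation of constants and Lemma~\ref{lem:roots}(iii) now give
\begin{equation}\label{eq:basic}
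\|e_k^i\|\le C_1\Big[\pi(1,k)(\Delta+h)+h\sum_{j=1}^k\pi(j,k)\beta_j+h\|d_k\|\Big].
\end{equation}
The constants in \eqref{eq:slow}--\eqref{eq:basic} depend on the objective only through $w_0$, so localization does not change them.

By a \emph{trajectory} we mean a solution of \eqref{eq:flow} that is $C^1$ for $t\ge0$, is $C^2$ for $t>0$, and starts at $(\bar x_0,\bar z_0)$ with zero velocity. Its distance from the iterates is
\[
\err_k=\max_{1\le i\le N}\|(x_k^i,z_k^i)-(X,Z)(t_k)\|.
\]

\begin{theorem}\label{th:limit}
Suppose that $\mu_N\le1$, which for A-ADMM means $\tan\theta\ge2$. Let $T>0$.
\begin{enumerate}
\item[(i)] Every sequence $\rho\to\infty$ has a subsequence along which, for some trajectory on $[0,T]$,
\[
\err_k\le C\Delta k^{-r/2}+o(1)\qquad\text{uniformly for } 0<t_k\le T .
\]
\item[(ii)] If $\nabla f$ and $\nabla g$ are locally Lipschitz, then the trajectory is unique, and for all large $\rho$
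\[
\err_k\le C\big(\Delta k^{-r/2}+\rho^{-1/2}\big)\qquad\text{for } 0<t_k\le T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Trajectories correspond to solutions of
\begin{equation}\label{eq:integral}
\dot\sigma(t)=-\int_0^t(t'/t)^r\,\nabla V(\sigma(t'))\,dt',\qquad\sigma(0)=0 .
\end{equation}
The energy $\frac12\|\dot\sigma\|^2+V(\sigma)$ is nonincreasing. By convexity, $\frac12\|\dot\sigma\|^2\le\|\nabla V(0)\|\,\|\sigma\|$, and so $\|\sigma(t)\|\le\frac12\|\nabla V(0)\|t^2$. This bound holds with or without localization. We localize at a radius $R>\|\nabla V(0)\|T^2+C_1\Delta$.

Now $\beta_k$ and $d_k$ are bounded, and \eqref{eq:basic} gives
\begin{equation}\label{eq:efinite}
\|e_k^i\|\le C_1\Delta k^{-r/2}+Chk\le C_1\Delta k^{-r/2}+C\delta\qquad(t_k\le T+1).
\end{equation}
Solving \eqref{eq:slow} for the increments, we find
\[
\frac{s_k-s_{k-1}}\delta=-\delta\sum_{j=1}^k\gamma_j\cdots\gamma_{k-1}\,d_j .
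\]
For $k\ge2$ the product equals $a_j/a_k$, where $a_1=0$ and $a_j=\Gamma(j-1+r)/\Gamma(j-1)=j^r+O(j^{r-1})$. Hence it is $(j/k)^r+O(1/k)$, uniformly for $1\le j\le k$.

Let $\sigma_\rho$ be the piecewise linear curve through the points $(t_k,s_k)$. Its speed is bounded on $[0,T]$, uniformly in $\rho$. For $t\in(t_{k-1},t_k)$ and $t'\in(t_{j-1},t_j)$ with $t'\le t$, we have
\[
(t'/t)^r=(j/k)^r+O(1/k),\qquad
\|d_j-\nabla V(\sigma_\rho(t'))\|\le C\omega\big(C(j^{-r/2}+\delta)\big),
\]
the latter by \eqref{eq:efinite}. Summing over $j$, we obtain, off the grid points,
\begin{equation}\label{eq:approx}
\dot\sigma_\rho(t)=-\int_0^t(t'/t)^r\,\nabla V(\sigma_\rho(t'))\,dt'+O(\eta_\rho),
\end{equation}
where
\[
\eta_\rho=\delta+\delta\sum_{j\le(T+1)/\delta}\omega\big(C(j^{-r/2}+\delta)\big)\longrightarrow0 .
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $\sigma_\rho$ converges uniformly. By \eqref{eq:approx}, the derivatives also converge uniformly and the limit solves \eqref{eq:integral}. Since $y_k^i=Js_k+e_k^i$, the iterates eventually stay in the ball of radius $R$, and (i) follows from \eqref{eq:efinite}.

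Under the hypothesis of (ii), $\omega$ is linear. As $r/2>1$, we get $\eta_\rho=O(\delta)$. Subtracting \eqref{eq:integral} from \eqref{eq:approx} and applying Gr\"onwall's inequality gives
\begin{equation}\label{eq:C1}
\|\sigma_\rho-\sigma\|+\|\dot\sigma_\rho-\dot\sigma\|\le C\delta\qquad\text{on } [0,T]
\end{equation}
for every solution $\sigma$. This proves uniqueness and the error bound.
\end{proof}

Two comments on Theorem~\ref{th:limit} follow.
\begin{itemize}
\item The term $\Delta k^{-r/2}$ describes the initial approach to the constraint set. It is absent for a feasible start, and is $o(\rho^{-1/2})$ at each fixed $t>0$.
\item The order $\rho^{-1/2}$ is sharp. If $f$ and $g$ are linear and $\nabla V=d\ne0$, then \eqref{eq:slow} and \eqref{eq:integral} give
\[
s_k=-\frac{t_k^2+(2r-1)t_k\delta+2\delta^2}{2(r+1)}\,d,\qquad \sigma(t)=-\frac{t^2}{2(r+1)}\,d .
\]
\end{itemize}

\section{A Review of Two Known Results}

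The next section uses two facts from the literature. The first is \cite[Theorem~2.1.5]{Nesterov}: if $\Phi$ is convex and $\nabla\Phi$ is $L$-Lipschitz, then
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\Phi(y')-\nabla\Phi(y)\|^2\le\Phi(y')-\Phi(y)-\langle\nabla\Phi(y),y'-y\rangle\le\frac L2\|y'-y\|^2 .
\end{equation}

The second concerns the scalar recursion
\begin{equation}\label{eq:xi}
\xi_1=1,\qquad \xi_{k+1}=\lambda\hat\xi_k\quad(k\ge1).
\end{equation}
Kindermann \cite[Theorem~1]{Kindermann} proved the polynomial identity
\[
\xi_k=\lambda^{(k-1)/2}\,C_{k-1}^{(r/2)}(\sqrt\lambda)\big/C_{k-1}^{(r/2)}(1),
\]
where $C_n^{(r/2)}$ is the Gegenbauer polynomial. The value $C_n^{(r/2)}(1)$ grows like a power of $n$. For $a\in\mathbb C\setminus[-1,1]$ one has $|C_n^{(r/2)}(a)|^{1/n}\to\max_\pm|a\pm\sqrt{a^2-1}|$, by \cite[Theorem~8.21.7]{Szego}. Consequently
\begin{equation}\label{eq:growth}
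\lim_{k\to\infty}|\xi_k|^{1/k}=\max_\pm\big|\lambda\pm\sqrt{\lambda^2-\lambda}\big|\qquad(\lambda\in\mathbb C\setminus[0,1]).
\end{equation}
The right side is the largest modulus of a root of $\mu^2-2\lambda\mu+\lambda$.

\section{Stability and Convergence Analysis}

We first show that the condition in Theorem~\ref{th:limit} is necessary. We then study the iterates for all time when it holds strictly.

\subsection{Analysis below the angle threshold}

\begin{theorem}\label{th:unstable}
Suppose that $\mu_N>1$, which for A-ADMM means $\tan\theta<2$. Let $f$ and $g$ be any functions satisfying Assumption~\ref{ass}. Consider a start of either of the following kinds:
\begin{enumerate}
\item[(a)] $z_0$ lies outside a certain proper affine subspace, and $\Lambda_0$ is arbitrary;
\item[(b)] the start is feasible, and $\Lambda_0$ lies outside a certain proper affine subspace, which depends on $z_0$.
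\end{enumerate}
Then for every $R$ and all large $\rho$, there is an iterate with $k\le C\log\rho$ and $\|(x_k^i,z_k^i)\|>R$. If $\nabla f$ and $\nabla g$ are bounded, the iterates are unbounded for each sufficiently large $\rho$.
\end{theorem}

\begin{proof}
Choose $\phi\in\Theta$ for which \eqref{eq:char} has a root with $|\mu_+|>1$. The other root satisfies $|\mu_-|=|\lambda|/|\mu_+|<1$. Also $\lambda\notin[0,1]$, since otherwise both roots would have modulus $\sqrt\lambda$. Let $H\cong\mathbb C$ be a plane belonging to $\phi$, and put $\chi_k=\Pi_H\zeta_k$. By \eqref{eq:fast},
\begin{equation}\label{eq:chi}
|\chi_{k+1}-\lambda\hat\chi_k|\le Ch\beta_{k+1}\qquad(k\ge1).
\end{equation}

\emph{The first cycles.} The conditions in (a) and (b) are, respectively,
\[
\Pi_H\Pi_Pq_0\ne0,\qquad \Pi_H\Pi_{P^\perp}(\Lambda_0-Kw_0)\ne0 .
\]
Each excludes a proper affine subspace. Indeed, $z_0\mapsto q_0$ is an affine map onto $Q\cap S^\perp$, the projection $\Pi_P$ does not vanish on the line $Q\cap H$, and $P^\perp\cap H$ is a line.

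For fixed $k$, localization and \eqref{eq:slow}--\eqref{eq:first} give $\|y_k^i\|\le c_k\Delta+O(h)$. Here $c_k$ does not depend on the radius, so the bound holds for the original iterates as $h\to0$. Thus $\beta_k=O(1)$ in case (a) and $\beta_k\to0$ in case (b). In both cases, \eqref{eq:first} and \eqref{eq:chi} yield
\begin{equation}\label{eq:seed}
|\chi_1|\ge c_0h\ \text{ for small } h,\qquad \chi_k/\chi_1\to\xi_k\ \text{ for each fixed } k,
\end{equation}
with $c_0>0$ and $\xi_k$ as in \eqref{eq:xi}.

\emph{Growth.} For any complex sequence, put $\chi_k^\pm=|\chi_k-\mu_\mp\chi_{k-1}|$. Choose $\epsilon>0$ such that
\[
|\mu_-|+2\epsilon<1<\alpha:=|\mu_+|-2\epsilon .
\]
We have $\mu_++\mu_-=2\lambda$, $\mu_+\mu_-=\lambda$ and $\gamma_k\to1$. So there is $k_1\ge2$ such that, for $k\ge k_1$, the bound $|\chi_{k+1}-\lambda\hat\chi_k|\le\eta$ implies
\begin{equation}\label{eq:cone}
\begin{aligned}
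\chi_{k+1}^+&\ge|\mu_+|\chi_k^+-\epsilon(\chi_k^++\chi_k^-)-\eta,\\
\chi_{k+1}^-&\le|\mu_-|\chi_k^-+\epsilon(\chi_k^++\chi_k^-)+\eta .
\end{aligned}
\end{equation}
Subtracting, we obtain
\begin{equation}\label{eq:expand}
\chi_{k+1}^+-\chi_{k+1}^--\frac{2\eta}{\alpha-1}\ge\alpha\Big(\chi_k^+-\chi_k^--\frac{2\eta}{\alpha-1}\Big).
\end{equation}
Apply this first to $\xi$, with $\eta=0$. If $\xi_k^+\le\xi_k^-$ for all $k\ge k_1$, then \eqref{eq:cone} gives $\xi_k\to0$, contrary to \eqref{eq:growth}. Hence $\xi_k^+-\xi_k^-\to\infty$, by \eqref{eq:expand}.

Now return to $\chi_k=\Pi_H\zeta_k$. While the primal iterates have norm at most $R$, \eqref{eq:chi} allows $\eta=C_Rh$. Fix $k_2\ge k_1$ with $c_0(\xi_{k_2}^+-\xi_{k_2}^-)>1+2C_R/(\alpha-1)$. By \eqref{eq:seed} and \eqref{eq:expand}, for large $\rho$ we have
\begin{equation}\label{eq:blow}
\chi_k^+\ge h\alpha^{k-k_2}\qquad(k\ge k_2)
\end{equation}
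for as long as the primal iterates remain in that ball.

On the other hand, $\zeta_k\in P+Q$, so \eqref{eq:zeta} and \eqref{eq:form} give
\[
\|\zeta_k\|\le C\big(\|\Pi_P\zeta_k\|+\|\Pi_Q\zeta_k\|\big)\le C\big(\|q_k^{N-1}\|+\|q_k\|\big).
\]
Thus $\chi_k^+$ is bounded over the same period, and \eqref{eq:blow} forces $k\le C\log\rho$. If the gradients are bounded, then $C_R$ does not depend on $R$, and \eqref{eq:blow} holds for all $k\ge k_2$.
\end{proof}

The exit occurs by time $O(\rho^{-1/2}\log\rho)$. So the conclusion of Theorem~\ref{th:limit} fails on every interval $[0,T]$, and it still fails if the trajectory is replaced by any other continuous curve. This establishes the criterion \eqref{eq:threshold}.

\subsection{Analysis above the angle threshold}

\subsubsection*{Convergence rate}

To pass to unbounded times, we need a Lyapunov function for the algorithm. We start from the usual one for Nesterov's method \cite{SBC,CD}. The objective is replaced by its linearization at the infeasible iterates, and a term is added that stores recent changes of the gradient. Storage terms of this kind are familiar from the control approach to optimization \cite{Lessard}.

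\begin{theorem}\label{th:rate}
Suppose that $\mu_N<1$, which for A-ADMM means $\tan\theta>2$. Let $\nabla f$ and $\nabla g$ be locally Lipschitz, and let $(x^\star,z^\star)$ solve \eqref{eq:problem}, with value $V^\star$. For all sufficiently large $\rho$ and all $k\ge1$,
\begin{gather*}
f(\bar x_k)+g(\bar z_k)-V^\star\le\frac{(r-1)^2\big(\|A(\bar x_0-x^\star)\|^2+C/\rho\big)}{2t_k^2},\\
\|(x_k,z_k)-(\bar x_k,\bar z_k)\|\le\frac C{t_k}.
\end{gather*}
Moreover, $(x_k,z_k)$ converges to a solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $s^\star=A(x^\star-\bar x_0)$, and use \eqref{eq:basic} with $\pi(j,k)=\kappa^{k-j}$. Localize at a radius $R>\sqrt2(2\|s^\star\|+1)+C_1\Delta$. Then $\nabla\Phi$ is bounded and $L$-Lipschitz for some $L>0$, the point $s^\star$ still minimizes $V$, and
\begin{equation}\label{eq:eglobal}
\|e_k^i\|\le C_1\Delta\kappa^{k-1}+Ch\qquad(k\ge1).
\end{equation}
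Write $\bm w_k=(w_k^1,\dots,w_k^N)$ and $\bm e_k=(e_k^1,\dots,e_k^N)$, with the inner product averaged over the $N$ entries.

\emph{The storage term.} Set $\nu_1=1$ and, for $k\ge2$,
\[
\psi_k=\|\bm w_k-\bm w_{k-1}\|^2+\|d_k\|^2+\|\bm e_k\|^2,\qquad \nu_k=\kappa\nu_{k-1}+h^2\psi_k .
\]
For $i,i'\ge1$ we have $\|w_k^i-w_k^{i'}\|\le L\|e_k^i-e_k^{i'}\|$. Also
\[
w_k^1-w_k^0=(w_k^1-w_k^N)+(w_k-w_{k-1})-\gamma_{k-1}(w_{k-1}-w_{k-2}).
\]
Hence $\beta_k\le C(\sqrt{\psi_k}+\sqrt{\psi_{k-1}})$ for $k\ge3$. Since $\beta_1$, $\beta_2$ and $d_1$ are bounded, \eqref{eq:basic} gives $\|\bm e_k\|\le C(\kappa^{k-1}+h\sum_{j=2}^k\kappa^{k-j}\sqrt{\psi_j})$. By the Cauchy--Schwarz inequality and the boundedness of $\psi_k$,
\begin{equation}\label{eq:nu}
\|\bm e_k\|^2\le C_0\nu_k,\qquad \nu_k\le\kappa^{k-1}+Ch^2 .
\end{equation}

\emph{The modified objective.} Define
\[
\ell_k=\frac1N\sum_{i=1}^N\Phi(y_k^i)-\langle\bm w_k,\bm e_k\rangle-V^\star .
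\]
Apply \eqref{eq:smooth} with $y=y_k^i$ and with $y'=Js^\star$ or $y'=Js_k$. Averaging over $i$ gives
\begin{equation}\label{eq:ell1}
\ell_k\le\langle d_k,s_k-s^\star\rangle,\qquad \ell_k\le V(s_k)-V^\star\le\ell_k+\tfrac L2\|\bm e_k\|^2 .
\end{equation}
With $y=y_{k+1}^i$ and $y'=y_k^i$ we get instead
\begin{equation}\label{eq:ell2}
\begin{aligned}
\ell_{k+1}-\ell_k&\le\langle d_{k+1},s_{k+1}-s_k\rangle-\langle\bm w_{k+1}-\bm w_k,\bm e_k\rangle-\tfrac1{2L}\|\bm w_{k+1}-\bm w_k\|^2\\
&\le\langle d_{k+1},s_{k+1}-s_k\rangle+LC_0\nu_k-\tfrac1{4L}\|\bm w_{k+1}-\bm w_k\|^2 .
\end{aligned}
\end{equation}
Put $U_k=\ell_k+C_2\nu_k$, where $C_2=(LC_0+2\kappa)/(1-\kappa)$. By \eqref{eq:nu} and \eqref{eq:ell1},
\begin{equation}\label{eq:U1}
V(s_k)-V^\star+\tfrac L2\|\bm e_k\|^2\le U_k\le\langle d_k,s_k-s^\star\rangle+C_2\nu_k .
\end{equation}
The choice of $C_2$ gives the identity
\[
LC_0\nu_k+C_2(\nu_{k+1}-\nu_k)=-2\nu_{k+1}+(C_2+2)h^2\psi_{k+1}.
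\]
Take $\rho$ so large that $(C_2+2)h^2\le\min\{1/(4L),\,1/C_0,\,\delta^2/2\}$. This is possible because $\delta^2=Nh$. Then \eqref{eq:nu} and \eqref{eq:ell2} yield
\begin{equation}\label{eq:U2}
U_{k+1}\le U_k+\langle d_{k+1},s_{k+1}-s_k\rangle+\tfrac12\delta^2\|d_{k+1}\|^2-\nu_{k+1}.
\end{equation}

\emph{The Lyapunov function.} Let $\tau_k=(k+r-2)/(r-1)$ and
\[
v_k=s_{k-1}+\tau_k(s_k-s_{k-1}),\qquad
\mathcal E_k(s^\star)=\delta^2\tau_k^2U_k+\tfrac12\|v_k-s^\star\|^2 .
\]
Write $\tau=\tau_{k+1}$. Since $\tau\gamma_k=\tau_k-1$, \eqref{eq:slow} gives $v_k=v_{k+1}+\delta^2\tau d_{k+1}$. Add $\tau(\tau-1)$ times \eqref{eq:U2} to $\tau$ times the upper bound \eqref{eq:U1} for $U_{k+1}$. The result is
\[
\tau^2U_{k+1}\le\tau(\tau-1)U_k+\tau\langle d_{k+1},v_{k+1}-s^\star\rangle+\tfrac12\delta^2\tau^2\|d_{k+1}\|^2-\tau(\tau-1-C_2)\nu_{k+1}.
\]
After multiplication by $\delta^2$, the two middle terms sum to $\frac12\|v_k-s^\star\|^2-\frac12\|v_{k+1}-s^\star\|^2$. Moreover $U_k\ge0$, and $\tau(\tau-1)\le(\tau-\frac12)^2\le\tau_k^2$ because $r\ge3$. Therefore
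\begin{equation}\label{eq:monotone}
\mathcal E_{k+1}(s^\star)\le\mathcal E_k(s^\star)\qquad(k\ge k_0),
\end{equation}
where $k_0$ is chosen, independently of $\rho$, so that $\tau_{k_0}\ge1+C_2$. The same inequality holds, for the same $\rho$ and $k_0$, with any other minimizer of $V$ in place of $s^\star$.

For $k\le k_0$ we have $v_k=O(h)$ and $U_k\le C$. Hence $\mathcal E_k(s^\star)\le\frac12\|s^\star\|^2+Ch$ for every $k\ge1$. In particular $\|v_k-s^\star\|\le\|s^\star\|+1$ for large $\rho$. Since $\tau_1=1$ and
\begin{equation}\label{eq:average}
s_k=(1-1/\tau_k)s_{k-1}+v_k/\tau_k,
\end{equation}
it follows that $\|s_k\|\le2\|s^\star\|+1$. By \eqref{eq:eglobal}, the localization has no effect for large $\rho$. The two stated bounds now follow from \eqref{eq:U1} and $\delta\tau_k\ge t_k/(r-1)$.

\emph{Convergence.} We use the argument of Jang and Ryu \cite{JangRyu}. Any two cluster points $s',s''$ of $(s_k)$ are minimizers. By \eqref{eq:monotone}, $\mathcal E_k(s')-\mathcal E_k(s'')$ converges, and hence so does $\langle v_k,s'-s''\rangle$. By \eqref{eq:average} and $\sum1/\tau_k=\infty$, the sequence $\langle s_k,s'-s''\rangle$ converges too, which forces $s'=s''$. Finally, $\bm e_k\to0$.
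\end{proof}

Two comments on Theorem~\ref{th:rate} follow.
\begin{itemize}
\item Up to the term $C/\rho$, the constant is the one known for the flow \cite{SBC,FRV2}. The objective is evaluated at the projected pair $(\bar x_k,\bar z_k)$, but the iteration itself never computes a projection.
\item The constant $2$ in the angle condition cannot be lowered. By Theorem~\ref{th:unstable}, if $\tan\theta<2$ then A-ADMM diverges, for generic starts and large $\rho$, on every objective with bounded gradient.
\end{itemize}

\subsubsection*{The continuous limit for all time}

\begin{theorem}\label{th:global}
In addition to the hypotheses of Theorem~\ref{th:rate}, assume one of the following:
\begin{enumerate}
\item[(a)] $r>3$;
\item[(b)] on each bounded subset of $S$, $V-V^\star$ is at least a positive multiple of the squared distance to $\argmin V$;
\item[(c)] problem \eqref{eq:problem} has a unique solution.
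\end{enumerate}
Then, as $\rho\to\infty$,
\[
\err_k\le C\Delta\kappa^k+o(1)\qquad\text{uniformly for all } k\ge1 .
\]
In particular, $\lim_{\rho\to\infty}\lim_{k\to\infty}(x_k,z_k)=\lim_{t\to\infty}(X,Z)(t)$.
\end{theorem}

\begin{proof}
Keep the localization of the previous proof. Letting $\rho\to\infty$ at fixed $t$ shows that $\|\sigma(t)\|\le2\|s^\star\|+1$, so the trajectory is not affected by it. We claim that for each $\epsilon>0$ there are a minimizer $s'$ and a time $T$ such that
\begin{equation}\label{eq:trap}
\|s_k-s'\|\le\epsilon\qquad\text{for all large } \rho\text{ and all } t_k\ge T .
\end{equation}
Given this, Theorem~\ref{th:limit} implies $\|\sigma(t)-s'\|\le\epsilon$ for $t\ge T$. Thus $\sigma$ converges, and $\|s_k-\sigma(t_k)\|\le2\epsilon$ for $t_k\ge T$. Together with \eqref{eq:C1} and \eqref{eq:eglobal}, this proves the theorem.

In case (c), \eqref{eq:trap} holds because $s_k$ is bounded and $V(s_k)-V^\star\le C/t_k^2$, both uniformly in $\rho$.

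In cases (a) and (b) we use integral estimates of the kind found in \cite{SBC,ACPR}. Let
\[
\mathcal E(t,s^\star)=\frac{t^2}{(r-1)^2}\big(V(\sigma)-V^\star\big)+\frac12\Big\|\sigma+\frac t{r-1}\dot\sigma-s^\star\Big\|^2 .
\]
Since $\nabla V$ is $2L$-Lipschitz, \eqref{eq:reduced} and \eqref{eq:smooth} give
\begin{align*}
\dot{\mathcal E}&=\frac t{r-1}\Big[\frac2{r-1}\big(V(\sigma)-V^\star\big)-\langle\nabla V(\sigma),\sigma-s^\star\rangle\Big]\\
&\le-\frac t{r-1}\Big[\frac{r-3}{r-1}\big(V(\sigma)-V^\star\big)+\frac1{4L}\|\nabla V(\sigma)\|^2\Big].
\end{align*}
In case (b), convexity gives $V(\sigma)-V^\star\le C\|\nabla V(\sigma)\|^2$. So in both cases $\int_0^\infty t(V(\sigma)-V^\star)\,dt<\infty$. The identity
\[
\frac d{dt}\Big[t^2\Big(V(\sigma)-V^\star+\tfrac12\|\dot\sigma\|^2\Big)\Big]=2t\big(V(\sigma)-V^\star\big)-(r-1)t\|\dot\sigma\|^2
\]
then gives $\int_0^\infty t\|\dot\sigma\|^2dt<\infty$. Hence $t^2(V(\sigma)-V^\star+\|\dot\sigma\|^2)\to0$ along some sequence of times tending to infinity. Along a subsequence, $\sigma$ tends to a minimizer $s'$. We can therefore fix $T>0$ such that $\|\sigma(T)-s'\|<\epsilon$ and $\mathcal E(T,s')<\epsilon^2/2$.

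Let $j=\lceil T/\delta\rceil$. As $\rho\to\infty$, \eqref{eq:C1} gives $s_j\to\sigma(T)$ and $v_j\to\sigma(T)+\frac T{r-1}\dot\sigma(T)$. Also $U_j\le V(s_j)-V^\star+C_2\nu_j$ by \eqref{eq:ell1}, and $\nu_j\to0$ by \eqref{eq:nu}. So for large $\rho$ we have $j\ge k_0$, $\|s_j-s'\|<\epsilon$ and $\mathcal E_j(s')<\epsilon^2/2$. By \eqref{eq:monotone}, $\|v_k-s'\|<\epsilon$ for all $k\ge j$. Now \eqref{eq:average} gives \eqref{eq:trap}.
\end{proof}

Thus, when there are many solutions, the flow also predicts which one the algorithm selects.

\section{An Example}

The angle condition fails in a common application. Take a connected simple graph with $n\ge3$ vertices. Decentralized ADMM minimizes $\sum_vf_v(x_v)$ by introducing a variable $z_e$ for each edge, with the constraints $x_v=z_e$ for $v\in e$. Here $A^TA$ is the degree matrix, $B^TB=2I$, and $-A^TB$ is the unsigned incidence matrix. Neither $A$ nor $B$ is invertible.

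The nonzero squared cosines of the principal angles are the nonzero eigenvalues of
\[
(A^TA)^{-1/2}A^TB\,(B^TB)^{-1}B^TA\,(A^TA)^{-1/2}=I-\tfrac12\mathcal L,
\]
where $\mathcal L$ is the normalized Laplacian; see \cite{FB} for related spectral formulas. If $\lambda_2$ is the smallest positive eigenvalue of $\mathcal L$, then $\sin^2\theta=\lambda_2/2$. The trace of $\mathcal L$ is $n$, so $\lambda_2\le n/(n-1)\le3/2$. Therefore
\[
\tan\theta\le\sqrt3<2 .
\]
By Theorem~\ref{th:unstable}, A-ADMM in this formulation has no continuous limit from generic starts on any such graph, whatever the convex $C^1$ functions $f_v$ are. On the other hand, $\cos^N\theta\le e^{-N\lambda_2/4}<1/3$ when $N\ge5/\lambda_2$. With this spacing between extrapolations, $\mu_N<1$, and the angle hypotheses of Theorems~\ref{th:limit}, \ref{th:rate} and \ref{th:global} are met.

\section{Conclusions}

The continuous limits of \cite{FRV} were derived for the constraint $z=Ax$. We proved that the limit of ADMM extends to every two-block constraint with matrices of full column rank (Theorem~\ref{th:admm}). The limit of A-ADMM extends exactly when $\tan\theta\ge2$ (Theorems~\ref{th:limit} and \ref{th:unstable}). Strictly above this threshold, the flow also describes the rate of the algorithm and, under the conditions of Theorem~\ref{th:global}, its entire path. Below the threshold, it is enough to extrapolate less often.

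The characterization on bounded intervals is complete. For uniform convergence over all time, two boundary cases remain unsettled here: $\tan\theta=2$, and $r=3$ with several solutions and no quadratic growth. Our proofs also use the differentiability of both terms. For nonsmooth terms, the analysis of \cite{Poon} suggests that the relevant angle changes with the active constraints.

\begin{thebibliography}{99}

\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, \emph{J. Mach. Learn. Res.} 17(153) (2016), 1--43.

\bibitem{Goldstein} T. Goldstein, B. O'Donoghue, S. Setzer and R. Baraniuk, Fast alternating direction optimization methods, \emph{SIAM J. Imaging Sci.} 7 (2014), 1588--1623.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, \emph{Found. Trends Mach. Learn.} 3 (2011), 1--122.

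\bibitem{Patrinos} P. Patrinos, L. Stella and A. Bemporad, Douglas--Rachford splitting: complexity estimates and accelerated variants, arXiv:1407.6723.

\bibitem{FRV} G. Fran\c ca, D. P. Robinson and R. Vidal, ADMM and accelerated ADMM as continuous dynamical systems, \emph{ICML} (2018), arXiv:1805.06579.

\bibitem{FRV2} G. Fran\c ca, D. P. Robinson and R. Vidal, A nonsmooth dynamical systems perspective on accelerated extensions of ADMM, arXiv:1808.04048.

\bibitem{Yuan} H. Yuan, Y. Zhou, C. J. Li and Q. Sun, Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory, \emph{ICML} (2019).

\bibitem{FRV3} G. Fran\c ca, D. P. Robinson and R. Vidal, Gradient flows and proximal splitting methods: a unified view on accelerated and stochastic optimization, arXiv:1908.00865.

\bibitem{Zhou} X. Zhou, H. Yuan, C. J. Li and Q. Sun, Stochastic modified equations for continuous limit of stochastic ADMM, arXiv:2003.03532.

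\bibitem{ACFR} H. Attouch, Z. Chbani, J. Fadili and H. Riahi, Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics, arXiv:2103.12675.

\bibitem{Chang} C. Chang and M. Mesbahi, Unifying variational view of accelerated primal-dual methods, arXiv:2609.09454.

\bibitem{Bauschke} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, arXiv:1309.4709.

\bibitem{Demanet} L. Demanet and X. Zhang, Eventual linear convergence of the Douglas--Rachford iteration for basis pursuit, arXiv:1301.0542.

\bibitem{Poon} C. Poon and J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration, arXiv:1906.10114.

\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, \emph{Math. Program.} 168 (2018), 123--175.

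\bibitem{JangRyu} U. Jang and E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

\bibitem{Morteza} P. Morteza, The sharp damping threshold for point convergence of Nesterov flow, arXiv:2612.10225.

\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Kindermann} S. Kindermann, Optimal-order convergence of Nesterov acceleration for linear ill-posed problems, arXiv:2101.08168.

\bibitem{Szego} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{CD} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', \emph{J. Optim. Theory Appl.} 166 (2015), 968--982.

\bibitem{Lessard} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

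\bibitem{FB} G. Fran\c ca and J. Bento, How is distributed ADMM affected by network topology?, arXiv:1710.00889.

\end{thebibliography}

\end{document}
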